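# The Loss of Orthogonality of Refined Ritz Vectors and Duplicate GSVD Components in the Refined Joint Bidiagonalization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined joint bidiagonalization (RJBD) method of Fang and Jia computes several extreme generalized singular value decomposition (GSVD) components of a regular pair $\{A,L\}$. Its convergence theory treats one component at a time. We determine how much can be guaranteed for several, in exact arithmetic and without breakdown. We prove that the refined Ritz vectors are linearly independent and that their Gram matrix has norm less than $3$, for every pair, starting vector and subspace dimension. This holds for the right vectors in the $(A^TA+L^TL)$-inner product and for both families of left vectors, and the constant is optimal. Consequently, $l$ approximations that pass the stopping criterion account for at least $\lceil l/3\rceil$ GSVD components. We construct well-conditioned pairs with separated generalized singular values for which, at every tolerance, the algorithm returns only $\lceil l/3\rceil$ components on an open set of starting vectors. For small tolerances we also construct pairs, depending on the tolerance, for which a Gaussian start returns one component twice and misses the smallest with probability close to one. For a general subspace whose residual matrix has rank $r$, a simple component has at most $2r+1$ sufficiently accurate copies, and this number is attained.

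**Key words.** generalized singular value, the RJBD method, refined Ritz vector, Gram matrix, stopping criterion, Lanczos process

**MSC codes.** 65F15, 15A18, 15A42, 65F50

## 1. Introduction

Consider $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$ for which $M=A^TA+L^TL$ is positive definite. A nontrivial GSVD component $\{c_i,s_i,x_i,p_i^A,p_i^L\}$ of the regular pair $\{A,L\}$ satisfies
$$
Ax_i=c_ip_i^A,\qquad Lx_i=s_ip_i^L,\qquad s_iA^Tp_i^A=c_iL^Tp_i^L,
$$
where $c_i,s_i>0$ and $c_i^2+s_i^2=1$. Its generalized singular value is $c_i/s_i$. The $x_i$ are $M$-orthonormal, and each family of left vectors is orthonormal.

The joint bidiagonalization (JBD) method [9, 13] approximates $l$ extreme components by Ritz approximations, which inherit these orthogonality relations. Fang and Jia [1] replace the Ritz vectors by refined Ritz vectors, introduced for eigenvalue problems by Jia [4]. They obtain the RJBD method and its implicitly restarted version, IRRJBD. Using the theory of Jia and Stewart [8], they prove that a simple component is the limit of a refined Ritz approximation whenever its right vector approaches the subspace.

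Each refined Ritz vector solves its own minimization problem, so orthogonality is lost. This matters twice in [1]. The definition of the refined shifts presumes that $l$ refined Ritz vectors span an $l$-dimensional space. The stopping criterion examines the $l$ residuals separately, and so presumes that they belong to different components. We ask how far the theory in [1] can be extended to justify these two steps.

The closest earlier work concerns general subspaces. Jia [5] compares a refined Ritz vector with its Ritz vector and gives examples where a multiple Ritz value equals a simple eigenvalue. Jia and Liu [7] show that the refined Ritz vectors become nearly dependent when too many Ritz values converge to one eigenvalue, and they use this to remove spurious Ritz values. We know of no earlier dimension-free bound on the Gram matrix or on the number of copies. The copies studied here need no cluster of Ritz values. They also differ from the ghosts caused by rounding errors in the JBD process [6], since our bases are exactly orthonormal.

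We make three contributions. *The first* is Theorem 3.3: if the JBD process does not break down, the Gram matrix $\Gamma$ of each family of refined Ritz vectors satisfies
$$
0\prec\Gamma\prec3I .
$$
No separation or accuracy of the subspace is assumed. Thus the refined shifts are well defined, and $l$ accepted approximations account for at least $\lceil l/3\rceil$ components. The proof also applies to the symmetric Lanczos process.

*The second* is that these bounds are optimal. For every $l\ge2$ there is a fixed well-conditioned pair on which, for every tolerance and an open set of starting vectors, IRRJBD returns only $\lceil l/3\rceil$ components (Theorem 4.1). A random start does not prevent duplicates. For small tolerances and suitable pairs with one tiny generalized singular value, a duplicate is accepted with probability close to one, while the same test rejects the Ritz approximations (Theorem 5.2).

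*The third* concerns general subspaces whose residual matrix has rank $r$. The sharp number of sufficiently accurate copies of a simple component is $2r+1$ (Theorem 6.1). If the subspace contains no exact right vector, any $l$ right refined Ritz vectors have numerical rank at least a constant times $l/r$, with no gap assumption (Theorem 6.2).

Section 2 recalls the RJBD method, and section 3 proves the bound on $\Gamma$. Sections 4 and 5 construct the examples. Section 6 treats general subspaces, and section 7 concludes.

All computations, including the inner least squares solves, are assumed exact. We write $\|\cdot\|$ for the 2-norm and $X\prec Y$ if $Y-X$ is positive definite. Angles are acute.

## 2. A review of the RJBD method and IRRJBD algorithm

Take the thin QR factorization
$$
\begin{pmatrix}A\\L\end{pmatrix}=\begin{pmatrix}Q_A\\Q_L\end{pmatrix}R,
\qquad\text{and set}\qquad G=Q_A^TQ_A=I-Q_L^TQ_L .
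$$
The spectrum of $G$ lies in $[0,1]$, and its eigenpairs are $(c_i^2,Rx_i)$, including any trivial components with $c_i\in\{0,1\}$. Since $M=R^TR$, the $M$-inner product of vectors $x$ is the Euclidean inner product of the vectors $z=Rx$.

From a unit vector $u_1$, the $k$-step JBD process forms $v_1=Q_A^Tu_1/\|Q_A^Tu_1\|$. It then builds an orthonormal basis $V_k$ of the Krylov subspace $\mathcal V=\mathcal K_k(G,v_1)$ and a bidiagonal matrix $B_k$ such that
$$
GV_k=V_kT_k+\gamma_kv_{k+1}e_k^T,\qquad T_k=B_k^TB_k,
$$
where $v_{k+1}$ is a unit vector orthogonal to $\mathcal V$; see [1, section 2]. By *no breakdown* we mean $\dim\mathcal K_{k+1}(G,v_1)=k+1$.

In that case $T_k$ is an unreduced tridiagonal matrix and $\gamma_k\ne0$. The Ritz values of $G$ are therefore distinct. We label them $\theta_1<\dots<\theta_k$ and choose the signs of the orthonormal Ritz vectors $\tilde z_j$ so that
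$$
G\tilde z_j=\theta_j\tilde z_j+b_jv_{k+1},\qquad b_j>0. \tag{2.1}
$$
No $\tilde z_j$ is an eigenvector of $G$, so $0<\theta_j<1$. In the notation of [1], $\theta_j=\tilde c_j^2=1-\tilde s_j^2$.

Because $\tilde s_j^2Q_A^TQ_A-\tilde c_j^2Q_L^TQ_L=G-\theta_jI$, Definition 4.1 of [1] selects a unit vector $\hat z_j\in\mathcal V$ with
$$
\sigma_j:=\|(G-\theta_jI)\hat z_j\|=\min_{z\in\mathcal V,\ \|z\|=1}\|(G-\theta_jI)z\|. \tag{2.2}
$$
The $j$th refined Ritz approximation consists of
$$
\hat c_j=\|Q_A\hat z_j\|,\quad \hat s_j=\|Q_L\hat z_j\|,\quad \hat x_j=R^{-1}\hat z_j,\quad \hat p_j^A=\frac{Q_A\hat z_j}{\hat c_j},\quad \hat p_j^L=\frac{Q_L\hat z_j}{\hat s_j}.
$$
Here $\hat c_j^2$ is the Rayleigh quotient of $\hat z_j$. The stopping criterion [1, (4.6)] reads
$$
\|(G-\hat c_j^2I)\hat z_j\|\le \hat c_j\hat s_j\,tol. \tag{2.3}
$$
Its right-hand side is at most $tol/2$.

To compute the $l$ smallest components, IRRJBD [1, Algorithm 6.1] tests (2.3) for $j=1,\dots,l$ at the steps $k=l,l+1,\dots$. It stops when all $l$ tests succeed. If they do not at $k=k_{\max}$, it restarts. A restart gives a JBD process with a new starting vector, so section 3 applies to every cycle without breakdown.

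## 3. The loss of orthogonality of refined Ritz vectors

### 3.1. The refined Ritz vectors in the Ritz basis

Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ and $b=(b_1,\dots,b_k)^T$. By (2.1), the coordinates of $\hat z_j$ in the Ritz basis form an eigenvector for the smallest eigenvalue of
$$
N_j=(\Theta-\theta_jI)^2+bb^T.
$$
We use the classical secular equation of a rank-one modification [2].

**Lemma 3.1.** *Let $k\ge2$, let the $\theta_i$ be distinct, and let all $b_i>0$. The smallest eigenvalue $\sigma_j^2$ of $N_j$ is simple. It is the unique zero of the increasing function*
$$
\psi_j(s)=1+\sum_{i=1}^k\frac{b_i^2}{(\theta_i-\theta_j)^2-s},\qquad 0<s<\min_{i\ne j}(\theta_i-\theta_j)^2 .
$$
*It has an eigenvector $y_j=(y_{1j},\dots,y_{kj})^T$ with*
$$
y_{ij}=\frac{b_i}{\sigma_j^2-(\theta_i-\theta_j)^2},\qquad b^Ty_j=1. \tag{3.1}
$$

*Proof.* On the stated interval, $\psi_j$ increases from $-\infty$ to $+\infty$. Call its zero $\sigma_j^2$ and define $y_j$ by the first formula in (3.1). The equation $\psi_j(\sigma_j^2)=0$ says that $b^Ty_j=1$. Hence $(N_j-\sigma_j^2I)y_j=-b+b=0$. Since $bb^T$ is positive semidefinite, the second smallest eigenvalue of $N_j$ is at least $\min_{i\ne j}(\theta_i-\theta_j)^2>\sigma_j^2$. ∎

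Thus $y_j$ has exactly one positive entry, in position $j$. The ratios $|y_{ij}|/b_i$, $i\neq j$, decrease as $i$ moves away from $j$ on either side. Together with $b^Ty_j>0$, this is all the structure we need.

### 3.2. A matrix inequality

**Lemma 3.2.** *Let $Z=(z_{ij})\in\mathbb R^{k\times k}$ have unit columns. Suppose that there are $\omega_1,\dots,\omega_k>0$ such that, for every $j$,*

*(a) $z_{ij}<0$ for $i\ne j$;*

*(b) $|z_{ij}|/\omega_i$ is nondecreasing in $i$ for $i<j$ and nonincreasing in $i$ for $i>j$;*

*(c) $\sum_i\omega_iz_{ij}>0$.*

*Then $0\prec Z^TZ\prec3I$.*

*Proof.* By (a) and (c), the matrix $\operatorname{diag}(\omega_i)Z$ is strictly column diagonally dominant. Hence $Z$ is nonsingular.

Write $Z=D-E-F$, with $D$ diagonal, $E$ strictly upper triangular and $F$ strictly lower triangular. All three are entrywise nonnegative. Put
$$
a_i=\frac1{\omega_i}\sum_h\omega_hE_{hi},\qquad a_i'=\frac1{\omega_i}\sum_h\omega_hF_{hi}.
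$$
Condition (c) says that $a_i+a_i'<D_{ii}$. For $i<j$, condition (b) gives
$$
(E^TE)_{ij}=\sum_{h<i}E_{hi}E_{hj}\le\frac{E_{ij}}{\omega_i}\sum_{h<i}\omega_hE_{hi}=a_iE_{ij}. \tag{3.2}
$$
In the same way, $(F^TF)_{ij}\le a_i'F_{ij}$ for $i>j$.

First let $t\in\mathbb R^k$ be nonnegative, and take maxima and minima of vectors entrywise. The columns of $Z$ have unit length, so $(E^TE)_{jj}+(F^TF)_{jj}=1-D_{jj}^2$. Expanding the squares, we get
$$
\begin{aligned}
\|Et\|^2+\|Ft\|^2
&\le\|t\|^2-\|Dt\|^2+2\sum_it_i\big(a_i(Et)_i+a_i'(Ft)_i\big)\\
&\le\|t\|^2-\|Dt\|^2+2(Dt)^T\max(Et,Ft).
\end{aligned} \tag{3.3}
$$
The second inequality is strict if $t$ has at least two positive entries. Indeed, (a) then gives $\max(Et,Ft)_i>0$ wherever $t_i>0$.

Define
$$
\Phi(t)=Dt-\max(Et,Ft),\qquad \Psi(t)=\min(Et,Ft).
$$
Then $Zt=\Phi(t)-\Psi(t)$ and $\Psi(t)\ge0$. The left-hand side of (3.3) equals $\|\max(Et,Ft)\|^2+\|\Psi(t)\|^2$. So (3.3) becomes
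$$
\|\Phi(t)\|^2+\|\Psi(t)\|^2\le\|t\|^2. \tag{3.4}
$$

Now split an arbitrary $t\neq0$ into its positive and negative parts, $t=t^+-t^-$. Then $Zt$ is a sum of three vectors:
$$
Zt=\Phi(t^+)-\Phi(t^-)+\big(\Psi(t^-)-\Psi(t^+)\big).
$$
Since $\Psi(t^+)^T\Psi(t^-)\ge0$, the Cauchy–Schwarz inequality and (3.4) give
$$
\|Zt\|^2\le3\big(\|\Phi(t^+)\|^2+\|\Phi(t^-)\|^2+\|\Psi(t^+)\|^2+\|\Psi(t^-)\|^2\big)\le3\|t\|^2 .
$$
If $t$ has at least three nonzero entries, two have the same sign, and the last inequality is strict. Otherwise $\|Zt\|^2\le2\|t\|^2$, because the columns have unit length. ∎

Step (3.2) resembles a classical proof of Hardy's inequality; see [3, Chapter IX] for that circle of ideas. The constant $3$ comes from regrouping the two triangular parts by their maximum and minimum.

### 3.3. The Gram matrices of the right and left vectors

**Theorem 3.3.** *Suppose that the $k$-step JBD process does not break down. Let $\Gamma$ be any of the three $k\times k$ matrices with entries*
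$$
\hat x_i^TM\hat x_j,\qquad (\hat p_i^A)^T\hat p_j^A,\qquad (\hat p_i^L)^T\hat p_j^L .
$$
*Then $0\prec\Gamma\prec3I$.*

*Proof.* We may assume $k\ge2$. In the three cases let $\phi(t)=1$, $t$ and $1-t$, respectively. Up to the signs of the vectors, $\Gamma=Z^TZ$, where the $j$th column of $Z$ is $\phi(\Theta)^{1/2}y_j$ normalized.

Take $\omega_i=b_i/\sqrt{\phi(\theta_i)}$. Conditions (a) and (c) of Lemma 3.2 follow from Lemma 3.1.

For (b), fix $j$ and consider the $\theta_i$ on one side of $\theta_j$. Write $d=|\theta_i-\theta_j|>\sigma_j$. On this side $\phi(\theta_i)=\phi(\theta_j)+\beta d$ for a constant $\beta$. Up to a positive factor independent of $i$, the ratio $|z_{ij}|/\omega_i$ equals
$$
\frac{\phi(\theta_i)}{d^2-\sigma_j^2}=\Big(\frac{\phi(\theta_j)}d+\beta\Big)\frac d{d^2-\sigma_j^2}.
$$
Both factors are positive and decrease with $d$. This proves (b), and Lemma 3.2 applies. ∎

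**Corollary 3.4.** *Under the same assumption, the following hold.*

*(i) In each of the families $\{\hat z_j\}$, $\{\hat p_j^A\}$ and $\{\hat p_j^L\}$, no four vectors lie within $30^\circ$ of a common line.*

*(ii) A matrix formed from $l$ vectors of one family has at least $\lceil l/3\rceil$ singular values that are at least $l^{-1/2}$.*

*(iii) If $l$ refined Ritz approximations satisfy (2.3), then at least $\lceil l/3\rceil$ of the $c_i^2$, counted with multiplicity, lie within $\sqrt l\,tol/2$ of the set of the $l$ values $\hat c_j^2$.*

*Proof.* Four vectors as in (i) would give $\|\Gamma\|\ge4\cos^230^\circ=3$.

In (ii), the squared singular values sum to $l$. The $\lceil l/3\rceil-1$ largest contribute at most $3(\lceil l/3\rceil-1)\le l-1$. The next one is therefore at least $1/l$.

For (iii), let $P$ be the spectral projector of $G$ for the eigenvalues in question. Each residual is at most $tol/2$, so $P\ne0$ and $\|(I-P)\hat z_j\|^2\le1/l$. Hence
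$$
l-1\le\sum_j\|P\hat z_j\|^2<3\operatorname{rank}P,
$$
which gives $3\operatorname{rank}P\ge l$. ∎

*Remark 3.5.* The three matrices factorized in [1, Algorithm 5.1] have full column rank by Theorem 3.3. Their orthogonal complements, and hence the refined shifts, are well defined.

*Remark 3.6.* The case $\phi=1$ uses only (2.1) and the distinctness of the Ritz values. It therefore holds for the refined Ritz vectors of any real symmetric matrix in a Lanczos process without breakdown.

## 4. Optimality of the bounds

The examples rest on the following mechanism. Suppose that a Ritz pair has converged and that its two neighbors have large residuals. The converged vector may then solve (2.2) for both neighbors. All three approximations pass (2.3), because that test replaces $\theta_j$ by the Rayleigh quotient.

**Theorem 4.1.** *Let $k\ge l\ge2$ and $\nu=\lceil l/3\rceil$. There is a pair $\{A,L\}$ of square matrices of order $k+1$ with*
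$$
A^TA+L^TL=I,\qquad \tfrac15<c_i^2<\tfrac45,\qquad |c_i^2-c_j^2|>\frac1{50k}\quad(i\ne j),
$$
*and there are $\nu$ of its GSVD components, with the following property. For every $tol>0$ and $\delta>0$ there is a nonempty open set of unit starting vectors $u_1$ for which*

*(i) the $k$-step JBD process does not break down;*

*(ii) the refined Ritz approximations $j=1,\dots,l$ at step $k$ all satisfy (2.3);*

*(iii) each of them is within $\delta$ of one of the $\nu$ components, in $c$, in $s$ and in the angles of its three vectors.*

*For $k=l$, IRRJBD stops at its first test and returns these approximations.*

*Proof.* We first construct the pair. Let $\mathcal C=\{6,12,\dots,6\nu\}$. Let $\mathcal U$ consist of any $l-\nu$ of the $2\nu$ numbers $6i\pm1$, $1\le i\le\nu$, together with the numbers $6i+1$, $\nu<i\le\nu+k-l$. Then $\mathcal C\cup\mathcal U$ has $k$ elements, all less than $6k$. Its $l$ smallest elements are those not exceeding $6\nu+1$.

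With $\Omega=\operatorname{diag}(\mathcal U)$ and $\mathbf 1$ the vector of ones, put
$$
J=\begin{pmatrix}\Omega&2\cdot\mathbf 1\\2\cdot\mathbf 1^T&14k\end{pmatrix},\qquad S=\operatorname{diag}(\mathcal C)\oplus J. \tag{4.1}
$$
Every solution of
$$
14k-t=\sum_{u\in\mathcal U}\frac4{u-t}
$$
is an eigenvalue of $J$. Fix $u\in\mathcal U$. At $t=u-\frac12$ the right-hand side is less than $8k$ and the left-hand side exceeds $8k$. As $t\uparrow u$, the right-hand side tends to $+\infty$. So $J$ has an eigenvalue in each interval $(u-\frac12,u)$. By the trace, its remaining eigenvalue lies in $(14k,15k)$.

The eigenvalues of $S$ therefore lie in $(4,15k)$ and are more than $\frac12$ apart. Define
$$
G=\frac{S+5kI}{25k},\qquad A=G^{1/2},\qquad L=(I-G)^{1/2}.
$$
This pair has the stated spectrum, and $R=I$. The matrices $S$ and $G$ have the same Ritz vectors and refined Ritz vectors.

Next consider the hyperplane $\mathcal V_*=e_{k+1}^\perp$. The Ritz values of $S$ on it are the elements of $\mathcal C\cup\mathcal U$. The compression of $(S-\theta I)^2$ to $\mathcal V_*$ is
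$$
(\operatorname{diag}(\mathcal C)-\theta I)^2\ \oplus\ \big[(\Omega-\theta I)^2+4\cdot\mathbf 1\mathbf 1^T\big]. \tag{4.2}
$$
Let $\theta\in\{6i-1,6i,6i+1\}$, $i\le\nu$, be a Ritz value. We claim that the smallest eigenvalue of (4.2) is simple, and that its eigenvector is the coordinate vector belonging to $6i\in\mathcal C$. That vector is an eigenvector of $S$.

For $\theta=6i$ the claim is clear. For $\theta=6i\pm1$, the first block has the simple smallest eigenvalue $1$. We must show that all eigenvalues of the second block exceed $1$. If $\mathcal U$ has one element, this block equals $4$. Otherwise we apply Lemma 3.1 to it. The distances from $\theta$ to the other elements of $\mathcal U$ are even. The distance $2$ occurs at most once, and every other distance at most twice. Hence the secular function satisfies
$$
\psi(1)\le1-4+4\Big(\frac13+2\sum_{h\ge2}\frac1{4h^2-1}\Big)=-\frac13<0 .
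$$
Its zero exceeds $1$, and the claim follows.

Ritz values depend continuously on the subspace, and simple eigenvectors depend continuously on the matrix. Also $c_is_i>0$. Thus (ii) and (iii) hold for all hyperplanes in an open neighborhood of $\mathcal V_*$.

It remains to find a Krylov subspace in this neighborhood. We use a construction of Scott [11]. Choose a hyperplane $y^\perp$ in the neighborhood such that all coordinates $y_i$ of $y$ in an orthonormal eigenbasis of $G$ are nonzero. Let $\lambda_i$ be the eigenvalues of $G$ and $\chi$ its characteristic polynomial. Let $v$ have the coordinates $1/(y_i\chi'(\lambda_i))$. Lagrange interpolation gives
$$
y^TG^hv=\sum_{i=1}^{k+1}\frac{\lambda_i^h}{\chi'(\lambda_i)}=0,\qquad 0\le h\le k-1 .
$$
No coordinate of $v$ vanishes, so $\dim\mathcal K_{k+1}(G,v)=k+1$ and $\mathcal K_k(G,v)=y^\perp$. Therefore $u_1=A^{-1}v/\|A^{-1}v\|$ satisfies (i)–(iii). By continuity, so do all nearby unit vectors. ∎

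Taking $l=3$ and letting $\delta\to0$ makes three vectors of each family tend to one line. With general $l$, and with $tol$ and $\delta$ small, only $\nu$ directions and $\nu$ values are approximated. This proves the following.

**Corollary 4.2.** *For every $k\ge3$, the constants $0$ and $3$ in Theorem 3.3 are optimal for each of the three Gram matrices. The number $\lceil l/3\rceil$ in Corollary 3.4(ii) and (iii) is optimal for all $k\ge l\ge2$.*

*Remark 4.3.* Interchanging $A$ and $L$ gives the same example for the $l$ largest components. Examples of larger order are obtained by appending diagonal entries to $G$, padding $u_1$ with zeros and using continuity again.

*Remark 4.4.* On $\mathcal V_*$, the Ritz vectors belonging to $\mathcal U$ have residual norm $2/(25k)$ for $G$. Near $\mathcal V_*$, the Ritz approximations therefore fail the test (2.3) whenever $tol<1/(7k)$. The example does not contradict the convergence theorem of [1], since the missing components are not close to the subspace. It shows that the refined residuals can conceal this fact.

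## 5. Duplicate components from a random starting vector

The open set in Theorem 4.1 may be small, whereas IRRJBD uses a Gaussian $u_1$ by default. However, $v_1$ is proportional to $Q_A^Tu_1$, so a component with small $c_i$ is weak in $v_1$ even when $u_1$ is random. The Ritz value that eventually finds this component arrives late, and it must pass components that have already converged. The next lemma describes what happens as it passes. It follows from viewing $\hat z_j$ as a Ritz vector of $(G-\theta_jI)^2$; compare [12].

**Lemma 5.1.** *Let $\lambda$ be a simple eigenvalue of $G$ with eigenvector $z$, and put $\epsilon=\sin\angle(z,\mathcal V)$. Suppose that*
$$
\Delta=\min_{\lambda'\ne\lambda}(\lambda'-\theta_j)^2-(\lambda-\theta_j)^2>0,
$$
*where $\lambda'$ runs over the other eigenvalues. Then*
$$
\|(G-\hat c_j^2I)\hat z_j\|\le\sin\angle(\hat z_j,z)\le\epsilon/\sqrt\Delta .
$$

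*Proof.* The matrix $N=(G-\theta_jI)^2-(\lambda-\theta_j)^2I$ annihilates $z$, and its other eigenvalues lie in $[\Delta,1]$. The vector $\hat z_j$ minimizes its Rayleigh quotient on $\mathcal V$. Hence $\Delta\sin^2\angle(\hat z_j,z)\le\hat z_j^TN\hat z_j\le\epsilon^2$. Moreover,
$$
\|(G-\hat c_j^2I)\hat z_j\|\le\|(G-\lambda I)\hat z_j\|\le\sin\angle(\hat z_j,z). \qquad ∎
$$

The lemma requires only that $\lambda$ be the eigenvalue nearest to $\theta_j$. The two need not be close.

**Theorem 5.2.** *Let $l\ge2$, $n\ge l+3$ and $0<\delta<1$. There are constants $\kappa>0$ and $0<\lambda_1<\dots<\lambda_{l-1}<\frac12$ with the following property. For every sufficiently small $tol$, there is a pair of nonsingular $n\times n$ diagonal matrices with $A^TA+L^TL=I$ and simple generalized singular values, whose $l$ smallest $c_i^2$ are*
$$
\lambda_0=\kappa^2\,tol^{8/3},\quad\lambda_1,\ \dots,\ \lambda_{l-1}.
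$$
*If $u_1$ is a normalized standard Gaussian vector, then with probability greater than $1-\delta$ both statements below hold.*

*(i) IRRJBD for the $l$ smallest components, with any $k_{\max}\ge l+2$, stops at step $l+2$. Each of its $l$ right vectors makes an angle less than $\delta$ with one of the $l-1$ exact right vectors for $\lambda_1,\dots,\lambda_{l-1}$. Thus one component is returned twice and the smallest is missed.*

*(ii) The same test, applied to the $l$ smallest Ritz approximations, fails at steps $l$, $l+1$ and $l+2$. At every later step of the unrestarted process, $|\theta_j-\lambda_{j-1}|<\delta\lambda_1$ for $j=1,\dots,l$.*

*Proof.* Let $K=\operatorname{diag}(1,2,\dots,n-l)$. Write the Gaussian vector as $\xi=(\xi_0,\dots,\xi_{l-1},\zeta^T)^T$ with $\zeta\in\mathbb R^{n-l}$. Call the first $l$ coordinate vectors $e_0,\dots,e_{l-1}$, and identify $\mathbb R^{n-l}$ with the span of the others.

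Let $h$ be the component of $K^2\zeta$ orthogonal to $\zeta$ and $K\zeta$. Almost surely no entry of $\xi$ vanishes, and then $h\ne0$ because $n-l\ge3$. The random variable $Y=\xi_0^2/\|h\|^2$ has no atoms. Choose $0<Y_1<Y_2$ with
$$
\Pr(Y_1\le Y\le Y_2)>1-\delta .
$$
Set $\lambda_1=1/(2+2Y_2/Y_1)$, and choose any $\lambda_2<\dots<\lambda_{l-1}$ in $(\lambda_1,\frac12)$. Let
$$
\pi(t)=\prod_{i=1}^{l-1}(t-\lambda_i),\qquad \pi_i(t)=\frac{\pi(t)}{t-\lambda_i},\qquad \mu=\frac{\sqrt2\,\kappa\,\pi(0)}{4\,\pi(1/2)},
$$
and fix $\kappa>0$ by $\mu^2=1/Y_1$. With $\eta=tol^{2/3}$, define
$$
G=\operatorname{diag}(\kappa^2\eta^4,\lambda_1,\dots,\lambda_{l-1})\oplus(\tfrac12I+\eta K),\qquad A=G^{1/2},\quad L=(I-G)^{1/2}.
$$
Write $G_0$ for the limit of $G$ as $\eta\to0$.

Put $\vartheta=1/(2+2Y/Y_1)$. With probability greater than $1-\delta$, the vector $\xi$ has no zero entry, $\vartheta\in[\lambda_1,\frac14]$, and $\vartheta\ne(\lambda_i+\lambda_{i'})/2$ for all $1\le i,i'<l$. We fix such a $\xi$ and prove (i) and (ii) for all sufficiently small $\eta$. Fatou's lemma then gives the theorem.

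*The limiting subspaces.* Let $v=A\xi$ and
$$
f_s=\frac{\sqrt2}{\pi(1/2)\,\eta^s}\,\pi(G)\big(G-\tfrac12I\big)^sv .
$$
The subspace $\mathcal K_k(G,v)$ is spanned by the vectors $\pi_i(G)v$, $1\le i<l$, and $f_0,\dots,f_{k-l}$. The $e_0$-coordinate of $v$ is $\kappa\eta^2\xi_0$. Hence, as $\eta\to0$,
$$
f_0\to\zeta,\qquad f_1\to K\zeta,\qquad f_2\to K^2\zeta+\mu\xi_0e_0,\qquad \eta f_3\to-\tfrac12\mu\xi_0e_0 .
$$
Also $\pi_i(G)v$ tends to a nonzero multiple of $e_i$ plus a multiple of $\zeta$. All these limits are linearly independent. So for $k=l,\dots,l+3$ the Krylov subspaces converge to
$$
\begin{aligned}
\mathcal V_l&=\operatorname{span}(e_1,\dots,e_{l-1},\zeta),&\mathcal V_{l+1}&=\mathcal V_l+\operatorname{span}(K\zeta),\\
\mathcal V_{l+2}&=\mathcal V_{l+1}\oplus\operatorname{span}(h+\mu\xi_0e_0),\quad&\mathcal V_{l+3}&=\mathcal V_{l+1}\oplus\operatorname{span}(h,e_0).
\end{aligned}
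$$

*Steps $l$ and $l+1$.* The limiting subspace is invariant under $G_0$. So $\theta_l\to\frac12$, the residual of $\tilde z_l$ tends to zero, and therefore $\sigma_l\to0$. Let $z$ be $\tilde z_l$ or $\hat z_l$. Every accumulation point of $z$ is a unit vector in $\operatorname{span}(\zeta,K\zeta)$.

Suppose that $z$ passed the test along a sequence $\eta\to0$. Its last $n-l$ entries form a vector $z'$ with $\|z'\|\to1$. For some real numbers $\rho_\eta$ we would have
$$
\|(K-\rho_\eta I)z'\|\le tol/\eta\to0 .
$$
The $\rho_\eta$ would be bounded, and an accumulation point of $z$ would be an eigenvector of $K$. This is impossible, since a nonzero vector in $\operatorname{span}(\zeta,K\zeta)$ has at least $n-l-1\ge2$ nonzero entries. Both the refined and the Ritz approximations therefore fail the test.

*Step $l+2$.* The Rayleigh quotient of $G_0$ at $h+\mu\xi_0e_0$ is $\vartheta$. So the limiting Ritz values are $\lambda_1,\dots,\lambda_{l-1},\vartheta,\frac12,\frac12$, and the first $l$ in this list are the smallest. Since
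$$
|\vartheta-\lambda_1|<\vartheta\le\tfrac12-\vartheta,
$$
each of these $l$ values has a unique nearest eigenvalue of $G_0$. That eigenvalue is some $\lambda_i$ with $1\le i<l$.

The vector $\pi_i(G)(G-\frac12I)^2v$ lies in the Krylov subspace. It equals a fixed nonzero multiple of $e_i$ plus $O(\eta^2)$. Lemma 5.1 thus applies with $\epsilon=O(\eta^2)$ and with $\Delta$ bounded away from zero. For every $j\le l$, the angle between $\hat z_j$ and the corresponding $e_i$ is $O(\eta^2)$, and so is the residual in (2.3). Now $\eta^2=o(tol)$ and $\hat c_j^2\hat s_j^2\to\lambda_i(1-\lambda_i)>0$. Hence all $l$ tests succeed, which proves (i).

In contrast, the Ritz vector associated with $\vartheta$ tends to the direction of $h+\mu\xi_0e_0$. This is not an eigenvector of $G_0$, so the Ritz approximations fail the test.

*Later steps.* The subspace $\mathcal V_{l+3}$ contains $e_0,\dots,e_{l-1}$. So $\theta_j-\lambda_{j-1}\to0$ for $j\le l$ at step $l+3$. By the min–max principle, $\theta_j$ is at least $\lambda_{j-1}$ and does not increase with $k$. This completes the proof of (ii). ∎

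*Remark 5.3.* The default $k_{\max}=\max\{3l,20\}$ of [1] satisfies the assumption in (i). The pair depends on $tol$, and the proof gives no explicit threshold for $tol$. The gaps between the $l$ desired values stay bounded below as $tol\to0$.

## 6. General refined Rayleigh–Ritz projection

The analysis in [1] also covers methods that amount to Rayleigh–Ritz projection of $G$ onto an arbitrary $k$-dimensional subspace $\mathcal V$. Let $V$ be an orthonormal basis of $\mathcal V$, and put
$$
r=\operatorname{rank}\big((I-VV^T)GV\big).
$$
The JBD process has $r=1$, and a block Krylov subspace has $r$ at most the block size. We assume $r\ge1$, count Ritz values with multiplicity, and let $\hat z_j$ be any minimizer in (2.2).

For $y\in\mathcal V$, the condition $Gy\in\mathcal V$ imposes $r$ linear constraints. If $y=\sum_iy_i\tilde z_i$ satisfies it, then for every real $t$
$$
\|(G-tI)y\|^2=\sum_i(\theta_i-t)^2y_i^2. \tag{6.1}
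$$

**Theorem 6.1.** *Let $\lambda$ be a simple eigenvalue of $G$ with eigenvector $z$, at distance $g$ from the other eigenvalues. If $0<\varepsilon<g^2/3$, then at most $2r+1$ indices $j$ satisfy $\sin\angle(\hat z_j,z)\le\varepsilon$.*

*Conversely, for all $r,\nu\ge1$ there are a pair with simple generalized singular values and a subspace of dimension $(2r+1)\nu$ and residual rank $r$ whose refined Ritz vectors are $\nu$ exact eigenvectors of $G$, each repeated $2r+1$ times.*

*Proof.* Let $\mathcal J$ be the set of these indices, and assume it is nonempty. For $j\in\mathcal J$ we have $\|V^T(G-\lambda I)\hat z_j\|\le\varepsilon$. So some Ritz value lies in $[\lambda-\varepsilon,\lambda+\varepsilon]$. Put
$$
t_i=\theta_i-\lambda,\qquad d=\max\Big\{\varepsilon,\ \max_{j\in\mathcal J}t_j\Big\}\le1 .
$$

We claim that at most $r+1$ of the $t_i$ lie in $[-\varepsilon,d]$. Otherwise the corresponding Ritz vectors have a unit combination $y$ with $Gy\in\mathcal V$ and $y\perp z$. By (6.1),
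$$
g^2\le\|(G-\lambda I)y\|^2=\sum_it_i^2y_i^2 .
$$
This is impossible if $d=\varepsilon$. So $d=t_j$ for some $j\in\mathcal J$, and (2.2) gives
$$
\sum_i(d-t_i)^2y_i^2\ge\sigma_j^2\ge d^2(1-\varepsilon^2).
$$
Hence $\sum_it_i(2d-t_i)y_i^2\le\varepsilon^2$. On $[-\varepsilon,d]$ we have $t^2\le t(2d-t)+2\varepsilon+2\varepsilon^2$. It follows that $g^2\le2\varepsilon+3\varepsilon^2\le3\varepsilon$, a contradiction.

The same argument applies on the left of $\lambda$. The two resulting intervals contain all $t_j$ with $j\in\mathcal J$, and they share at least one $t_i$. Therefore $|\mathcal J|\le2(r+1)-1$.

For the converse, take (4.1) with $k=l=3\nu$, and form
$$
\operatorname{diag}(\mathcal C)\oplus J\oplus(J+\eta I)\oplus\dots\oplus\big(J+(r-1)\eta I\big).
$$
Its eigenvalues are simple for small $\eta>0$. Let $\mathcal V$ be spanned by all coordinate vectors except the last one of each copy of $J$. The residual rank is $r$. Each $6i\in\mathcal C$ is associated with $2r+1$ Ritz values, namely $6i$ and $6i\pm1+h\eta$ for $0\le h<r$.

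For each of these Ritz values, the compression analogous to (4.2) is block diagonal, and its first block is diagonal. At $\eta=0$ its smallest eigenvalue is simple and belongs to the coordinate of $6i$. This persists for small $\eta$. An affine rescaling of the spectrum into $(0,1)$ gives $G$, and we take $A=G^{1/2}$ and $L=(I-G)^{1/2}$. ∎

A numerical rank of order $l/r$ is guaranteed even without a gap.

**Theorem 6.2.** *Suppose that $\mathcal V$ contains no eigenvector of $G$. The Gram matrix $\Gamma$ of any $l$ of the $\hat z_j$ satisfies*
$$
\sum_{i,j}|\Gamma_{ij}|\le21\,rl ,
$$
*and at least $l/(84r)$ of its eigenvalues are at least $\frac12$.*

*Proof.* All $\sigma_j$ are positive. Consider the intervals $I_j=(\theta_j-\sigma_j,\theta_j+\sigma_j)$, whose closures are inclusion intervals of Lehmann's type [10, Chapter 10].

Each $I_j$ contains at most $r$ Ritz values. Otherwise (6.1) would give a unit $y\in\mathcal V$ with $\|(G-\theta_jI)y\|<\sigma_j$. It follows that each real $t$ lies in at most $2r$ of the intervals. Indeed, among those that contain $t$ and have $\theta_j\ge t$, the one with the largest center contains all their centers. The same holds on the other side of $t$.

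Put $d=|\theta_i-\theta_j|$. By (2.2), the vector $(G-\theta_jI)^2\hat z_j-\sigma_j^2\hat z_j$ is orthogonal to $\mathcal V$, and likewise for $i$. The identity
$$
2(G-\theta_iI)(G-\theta_jI)=(G-\theta_iI)^2+(G-\theta_jI)^2-d^2I
$$
and the Cauchy–Schwarz inequality therefore give
$$
|d^2-\sigma_i^2-\sigma_j^2|\,|\Gamma_{ij}|\le2\sigma_i\sigma_j . \tag{6.2}
$$

Fix $i$, and consider the indices $j$ with $\sigma_j\ge\sigma_i$. If $d<\sigma_j+2\sigma_i$, then $I_j$ meets $(\theta_i-4\sigma_i,\theta_i+4\sigma_i)$ in a set of length at least $2\sigma_i$. By the overlap bound there are at most $8r$ such indices, and each has $|\Gamma_{ij}|\le1$.

If $d\ge\sigma_j+2\sigma_i$, then $d^2-\sigma_j^2\ge8\sigma_i^2$, and (6.2) gives
$$
|\Gamma_{ij}|\le\frac87\cdot\frac{2\sigma_i\sigma_j}{d^2-\sigma_j^2}=\frac87\,\sigma_i\int_{I_j}\frac{dt}{(t-\theta_i)^2}.
$$
These intervals lie in $\{|t-\theta_i|\ge2\sigma_i\}$. By the overlap bound, their contributions sum to at most $16r/7$.

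Summing over $i$ and using symmetry, we obtain $\sum_{i,j}|\Gamma_{ij}|\le2l(8r+16r/7)\le21rl$. In particular, the Frobenius norm satisfies $\|\Gamma\|_F^2\le21rl$. Let $q$ be the number of eigenvalues of $\Gamma$ that are at least $\frac12$. Since the trace is $l$, their sum is at least $l/2$. By Cauchy–Schwarz it is at most $\sqrt{21qrl}$. Hence $q\ge l/(84r)$. ∎

*Remark 6.3.* The order $l/r$ is optimal. The subspace constructed in Theorem 6.1 has codimension $r$. A generic small perturbation of it has residual rank $r$ and contains no eigenvector. Its $(2r+1)\nu$ refined Ritz vectors are arbitrarily close to $\nu$ lines.

*Remark 6.4.* Linear independence already fails for $r=2$. Take $\begin{pmatrix}6&\eta\\ \eta&0\end{pmatrix}\oplus J$ with $\mathcal U=\{5,7\}$, and omit the last coordinate of each block. This subspace contains no eigenvector. The estimate for the second block of (4.2) shows that, for small $\eta>0$, all three refined Ritz vectors equal the first coordinate vector.

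## 7. Conclusion

We have determined how far the guarantees for the RJBD method extend from one GSVD component to several, in exact arithmetic and without breakdown. The refined Ritz vectors are linearly independent, and their Gram matrices have norm less than $3$. Among $l$ accepted approximations, $\lceil l/3\rceil$ components are guaranteed. No larger number can be guaranteed, even for well-conditioned pairs with separated generalized singular values. A Gaussian starting vector does not rule out duplicates.

The stopping criterion should therefore include a rank check, in the spirit of [7]. Suppose that (2.3) holds for $j=1,\dots,l$ and that the smallest singular value of $\widehat Z=(\hat z_1,\dots,\hat z_l)$ is at least $\frac12$. Let $P$ be the spectral projector of $G$ for the $c_i^2$ within $2\sqrt l\,tol$ of the computed values. Then $\|(I-P)\widehat Z\|\le\frac14$, so $\operatorname{rank}P\ge l$. The check costs $O(kl^2)$ operations in the projected coordinates.

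We have not determined the optimal bound on $\|\Gamma\|$ for residual rank $r\ge2$. The effect of rounding errors and inexact inner solves on the examples also remains open.

## References

[1] K. Fang and Z. Jia, *The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations*, arXiv:2608.04360, 2026.

[2] G. H. Golub, *Some modified matrix eigenvalue problems*, SIAM Rev., 15 (1973), pp. 318–334.

[3] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[4] Z. Jia, *Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems*, Linear Algebra Appl., 259 (1997), pp. 1–23.

[5] Z. Jia, *Some theoretical comparisons of refined Ritz vectors and Ritz vectors*, Sci. China Ser. A, 47 (2004), Suppl., pp. 222–233.

[6] Z. Jia and H. Li, *The joint bidiagonalization method for large GSVD computations in finite precision*, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 382–407.

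[7] Z. Jia and T. Liu, *A refined CJ–SS–RR method with a reliable removal approach of spurious Ritz values for the Hermitian eigenvalue problem*, arXiv:2605.12846, 2026.

[8] Z. Jia and G. W. Stewart, *An analysis of the Rayleigh–Ritz method for approximating eigenspaces*, Math. Comp., 70 (2001), pp. 637–647.

[9] M. E. Kilmer, P. C. Hansen, and M. I. Español, *A projection-based approach to general-form Tikhonov regularization*, SIAM J. Sci. Comput., 29 (2007), pp. 315–330.

[10] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[11] D. S. Scott, *How to make the Lanczos algorithm converge slowly*, Math. Comp., 33 (1979), pp. 239–247.

[12] G. L. G. Sleijpen and J. van den Eshof, *On the use of harmonic Ritz pairs in approximating internal eigenpairs*, Linear Algebra Appl., 358 (2003), pp. 115–137.

[13] H. Zha, *Computing the generalized singular values/vectors of large sparse or structured matrix pairs*, Numer. Math., 72 (1996), pp. 391–417.
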